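# Classification with unknown class-conditional label noise at every order of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeve and Kabán (2019a) found the minimax rate, up to logarithmic factors, for classification with unknown class-conditional label noise when the regression function has Hölder exponent $\beta\le1$ and the tail exponent lies in a restricted range. We find the rate on $\mathbb R^D$, again up to logarithmic factors, for every $\beta>0$ and every tail exponent, with no new assumption on the feature distribution. The answer is not obtained by inserting a larger $\beta$ into their formula. The cost of not knowing the noise stops decreasing at $\beta=2$, and a tail exponent above one must be replaced by a smaller effective exponent. We attain the rate with a corrected nearest neighbour classifier which adapts to all the distributional parameters and to the noise level.

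## 1 Introduction

This paper asks how much a classifier can gain from smoothness when its training labels have been flipped with unknown, class-dependent probabilities.

Such noise moves the threshold at which the observed regression function should be cut. If the clean regression function has infimum zero and supremum one, the threshold can be recovered from the extrema of the observed one (Scott et al., 2013; Menon et al., 2015). Reeve and Kabán (2019a) quantified the cost of doing so on non-compact spaces. With margin exponent $\alpha$, smoothness $\beta$, dimension $d$, tail exponent $\gamma$, and an exponent $\tau$ describing the approach to the extrema, their rate has exponent
$$\min\left\{\frac{1+\alpha}{2+d/\beta+\alpha/\gamma},\ \frac{1+\alpha}{2+d/\beta+1/\tau}\right\}.\tag{1}$$
Their upper and lower bounds match, up to logarithms, when $\beta\le1$, $\alpha\beta\le d$ and $\beta/(2\beta+d)<\gamma\le1$.

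For a smoother regression function, their theorem gives only the Lipschitz rate. The usual remedy is local polynomial regression, but its standard analysis needs a well-conditioned local design. The assumptions here only bound the masses of balls from below, so the feature distribution may be singular and its local design matrices degenerate. We keep these assumptions and make the following contributions.

- We determine the minimax exponent on $\mathbb R^D$ for all $\beta,\gamma,\tau>0$ and $0<d\le D$, together with the dependence on the noise level (Theorems 1 and 4). Every $\alpha$ is covered: beyond an explicit threshold, the risk decays faster than any power of $n$ (Corollary 5).
- We show that (1) fails in two ways at higher smoothness. In its second term, $\beta$ must be replaced by $\min\{\beta,2\}$. In its first term, $\gamma$ must be replaced by $\beta\gamma/(1+(\beta-1)\gamma)$ when $\beta,\gamma>1$. The latter change is needed even for clean labels.
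- We construct an adaptive regression estimator which exploits any order of smoothness without a condition on design matrices (Theorem 2).

For example, let $\alpha=\gamma=\tau=1$, $d=D=8$ and $\beta=4$. Ignoring logarithms, the earlier guarantee is $n^{-2/11}$, formula (1) would suggest $n^{-2/5}$, and the minimax rate is $n^{-2/7}$.

Section 2 gives the model, Section 3 the lower bound, and Section 4 the classifier and its guarantee. The longer proofs are in the appendices.

## 2 The statistical setting

Let $\mathbb P$ be the law of a triple $(X,Y,\tilde Y)\in\mathbb R^D\times\{0,1\}^2$. Write $\mu$ for the law of $X$, $\mathcal X_\mu$ for its support, and $\eta(x)=\mathbb P[Y=1\mid X=x]$. The learner sees $n$ independent copies $(X_i,\tilde Y_i)$ of $(X,\tilde Y)$. A rule $\phi:\mathbb R^D\to\{0,1\}$ is judged by its excess risk on clean labels,
$$\mathcal E(\phi)=\int|2\eta-1|\,\mathbf 1\{\phi\ne\phi^*\}\,d\mu,\qquad \phi^*=\mathbf 1\{\eta\ge1/2\}.$$
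Balls $B_r(x)$ are open and Euclidean.

For $\beta>0$ put $\underline\beta=\lceil\beta\rceil-1$. Let $[g]_\beta$ be the least $L$ such that the partial derivatives of $g$ of orders $1,\dots,\underline\beta$ are bounded by $L$, and those of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant $L$. For $\beta\le1$ this is the Hölder constant of $g$.

The assumptions are those of Reeve and Kabán (2019a), with $\beta$ unrestricted. The last three share a Borel function $\omega:\mathbb R^D\to(0,1)$.

**Assumption 1 (Label noise).** $\mathbb P[\tilde Y\ne Y\mid X,Y]=\pi_Y$, where $\pi_0,\pi_1\ge0$ and $1-\pi_0-\pi_1\ge\kappa$.

**Assumption 2 (Margin).** $\mu(0<|\eta-1/2|<\xi)\le C_\alpha\xi^\alpha$ for $\xi\in(0,1)$.

**Assumption 3 (Smoothness).** $\eta:\mathbb R^D\to[0,1]$ satisfies $[\eta]_\beta\le C_\beta$.

**Assumption 4 (Minimal mass).** $\mu(B_r(x))\ge\omega(x)r^d$ for $x\in\mathcal X_\mu$ and $r\in(0,1)$.

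**Assumption 5 (Tail).** $\mu(\omega<u)\le C_\gamma u^\gamma$ for $u\in(0,t_\gamma)$.

**Assumption 6 (Quantitative range).** For $u\in(0,t_\tau)$, both $\eta$ and $1-\eta$ have infimum at most $C_\tau u^\tau$ on $\mathcal X_\mu\cap\{\omega>u\}$.

**Definition (Distribution classes).** Let $\Gamma$ collect $D$, the exponents $\alpha\ge0$ and $\beta,d,\gamma,\tau>0$, the constants $C_\alpha,C_\beta,C_\gamma,C_\tau\ge1$, and $t_\gamma,t_\tau\in(0,1)$. For $\kappa\in(0,1]$, the class $\mathcal P(\Gamma,\kappa)$ consists of the laws satisfying Assumptions 1–6 for some $\omega$.

Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\Gamma$ and may change between occurrences. The same holds for the constants implicit in $\asymp$. Assumptions 2 and 5 give
$$\mu(0<|\eta-1/2|\le u)\le Cu^\alpha,\qquad \mu(\omega\le u)\le Cu^\gamma\qquad\text{for all }u>0.\tag{2}$$

## 3 Minimax rates for arbitrary smoothness

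Write $\beta_1=\beta\wedge1$ and $\beta_2=\beta\wedge2$, and define
$$\gamma_*=\begin{cases}\dfrac{\beta\gamma}{1+(\beta-1)\gamma}&\text{if }\beta,\gamma>1,\\ \gamma&\text{otherwise,}\end{cases}\qquad d_*=\begin{cases}\dfrac{d\gamma}{\gamma-1}&\text{if }\gamma>1,\\ \infty&\text{otherwise.}\end{cases}$$
The minimax exponent will be
$$\zeta=\min\left\{\gamma,\ \frac{1+\alpha}{2+\theta_1},\ \frac{1+\alpha}{2+\theta_2}\right\},\qquad \theta_1=\frac d\beta+\frac\alpha{\gamma_*},\qquad\theta_2=\min\left\{\frac d{\beta_2}+\frac1\tau,\ \frac{d_*}{\beta_2}\right\}.$$
For $\beta\le1$ and $\beta/(2\beta+d)<\gamma\le1$, this equals (1).

**Theorem 1.** *Suppose that $d\le D$, $\alpha\beta_1\le d_*$, $t_\gamma,t_\tau\le1/3$, $C_\alpha\ge4^\alpha$ and $C_\gamma\ge2$. If $\gamma>1$, suppose also that $C_\alpha$ and $C_\gamma$ exceed a sufficiently large constant depending only on $(D,d,\alpha,\beta,\gamma)$. For each $\bar\kappa\in(0,1)$ there is $c=c(\Gamma,\bar\kappa)>0$ such that, for all $\kappa\in(0,\bar\kappa]$ and $n\ge\kappa^{-2}$,*
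$$\inf_{\hat\phi}\ \sup_{\mathbb P\in\mathcal P(\Gamma,\kappa)}\mathbb E\,\mathcal E(\hat\phi)\ \ge\ c\,(\kappa^2n)^{-\zeta}.$$
*Here $\hat\phi$ ranges over all classifiers trained on the noisy sample.*

The condition $\alpha\beta_1\le d_*$ is vacuous for $\gamma\le1$. For $\gamma>1$, direct calculation gives
$$\theta_1-\alpha=\frac d\beta\left(1-\frac{\alpha\beta_1}{d_*}\right).\tag{3}$$
Thus $\theta_1\ge\alpha$, and so $\zeta<1$, throughout the range of Theorem 1. The proof, in Appendix A, has two parts.

The term involving $\theta_2$ is the cost of the unknown noise. Place a light atom at a maximiser of $\eta$ and a heavy atom at distance $r$ from it. The heavy atom supplies the mass required by Assumption 4 at all radii above $r$. However smooth $\eta$ is, it can fall by order $r^2$ between the two atoms, and only the light atom reveals whether it does. This is why the cost stops improving at $\beta=2$.

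The other two terms are present even when the noise is known. To see where $\gamma_*$ comes from, take heavy atoms with spacing $H$ on which $\eta=1/2$, and put a light atom at distance $s\ll H$ from each. The slopes at the heavy atoms can be chosen independently to be of order $\pm H^{\beta-1}$. This creates signals of size $sH^{\beta-1}$ which are visible only at the light atoms.

For $\beta/(2\beta+d)\le\gamma\le1$, our results show that ignorance of the noise worsens the exponent exactly when
$$\frac1\tau+d\left(\frac12-\frac1\beta\right)_+>\frac\alpha\gamma .$$
For $\beta\le2$ this is the threshold $\tau\alpha<\gamma$ of Reeve and Kabán. For $\beta>2$ it can hold for every $\tau$.

## 4 An adaptive classifier which attains the minimax rate

Fix $n\ge2$, $\delta\in(0,1)$ and $\mathbb P\in\mathcal P(\Gamma,\kappa)$. The bound in Theorem 4 decreases with $\kappa$, so in this section and Appendices B and C we take $\kappa=1-\pi_0-\pi_1$. Set
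$$m=\lfloor n/2\rfloor,\qquad\lambda=\lceil\log(8n/\delta)\rceil,\qquad N=\kappa^2n/\lambda .$$
For a random variable $W$, write $\|W\|_{L^q}=(\mathbb E|W|^q)^{1/q}$.

### 4.1 The plug-in rule

The noisy regression function is
$$f(x)=\mathbb P[\tilde Y=1\mid X=x]=\pi_0+\kappa\eta(x).$$
By Assumption 6, its infimum and supremum on $\mathcal X_\mu$ are $\pi_0$ and $\pi_0+\kappa$. Their midpoint $T$ satisfies $f-T=\kappa(\eta-1/2)$. Following Menon et al. (2015), we estimate $f$ and $T$ and output
$$\hat\phi(x)=\mathbf 1\{\hat f(x)\ge\hat T\}.$$

### 4.2 Function estimation with corrected nearest neighbours

Choose an integer degree $\ell\ge1$. Let $\Phi:\mathbb R^D\to\mathbb R^p$ list the monomials of degrees $1,\dots,\ell$, so that $p=\binom{\ell+D}{D}-1$.

For $k\le m$, let $I_k(x)$ index the $k$ nearest neighbours of $x$ among $X_1,\dots,X_m$, with ties broken by index. Let $r_k(x)$ be the distance to the farthest of them, and put
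$$\bar Y_k(x)=\frac1k\sum_{i\in I_k(x)}\tilde Y_i,\qquad \Delta_kg(x)=g(x)-\frac1k\sum_{i\in I_k(x)}g(X_i).$$
We correct $\bar Y_k(x)$ using its residuals on the second half of the sample. Call $a=(a_j)_{m<j\le2m}$ *admissible at $x$* if

1. $\sum_ja_j\Delta_k\Phi(X_j)=\Delta_k\Phi(x)$;
2. $\|a\|_\infty\le1/k$ and $\|a\|_1\le p$;
3. $a_j=0$ whenever $r_k(X_j)>2r_k(x)$.

The *reach* of $a$ is $\max\{|X_j-x|:a_j\ne0\}$, or zero if $a=0$. Let $H_k(x)$ be the least reach of an admissible vector. The admissible vectors of that reach form a compact polytope, and $a(x)$ denotes its point of least Euclidean norm. If no vector is admissible, set $H_k(x)=\infty$ and $a(x)=0$. These maps are semialgebraic, hence measurable. Define
$$\hat f_k(x)=\bar Y_k(x)+\sum_ja_j(x)\big(\tilde Y_j-\bar Y_k(X_j)\big).$$
For $\beta>1$, the bias is at most of order $r_k(H_k\vee r_k)^{\beta-1}$ (Lemma 14). This is the same product of two scales that appeared in the lower bound.

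We select $k$ by Lepski's method. Let $\mathcal K=\{\lambda,2\lambda,4\lambda,\dots\}\cap[1,m]$ and $\sigma_k=3p\sqrt{\lambda/k}$. Let $\hat k(x)$ be the largest $k\in\mathcal K$ for which the intervals
$$\big[\hat f_{k'}(x)-2\sigma_{k'},\ \hat f_{k'}(x)+2\sigma_{k'}\big],\qquad k'\in\mathcal K,\ k'\le k,$$
have a common point. Set $\hat f(x)=\hat f_{\hat k(x)}(x)$, or $\hat f=0$ if $\mathcal K$ is empty.

Put $\Lambda=\log^{d+1}(2n)$ if $\gamma=1<\beta$, and $\Lambda=1$ otherwise.

**Theorem 2.** *Let $\ell\ge\beta-1$. There is a random set $\mathcal B$ with $\mathbb E\mu(\mathcal B)\le\delta^2/4$ such that, for every $\epsilon\in(0,1]$,*
$$\Big\|\mu\big\{x\notin\mathcal B:|\hat f(x)-f(x)|>18p\kappa\epsilon\big\}\Big\|_{L^\lambda}\le Cp\Lambda\,\big(N\epsilon^{2+d/\beta}\big)^{-\gamma_*}.$$

The proof is in Appendix C. Its main step shows that, whatever the geometry of $\mu$, few points lack an admissible vector of small reach.

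### 4.3 Estimating the threshold with confidence bounds

For the extrema we use the estimator of Reeve and Kabán (2019a):
$$\hat M_+=\max_{i,k\le m}\Big\{\bar Y_k(X_i)-\sqrt{\lambda/k}\Big\},\qquad\hat M_-=\min_{i,k\le m}\Big\{\bar Y_k(X_i)+\sqrt{\lambda/k}\Big\},$$
and $\hat T=(\hat M_++\hat M_-)/2$. Although it uses plain averages, it benefits from smoothness up to order two, because $\eta$ is flat near its extrema.

**Theorem 3.** *If $N\ge C$, then with probability at least $1-\delta/4$,*
$$|\hat T-T|\le C\kappa N^{-1/(2+\theta_2)}.$$

*Proof.* Let $g=1-\eta$. Assumption 3 gives $|g(z+v)+g(z-v)-2g(z)|\le C|v|^{\beta_2}$. Since $g(z-v)\ge0$,
$$g(z+v)\le2g(z)+C|v|^{\beta_2}.\tag{4}$$
Put $\epsilon=N^{-1/(2+\theta_2)}$ and $r=\epsilon^{1/\beta_2}$. For large $N$, Assumption 6 provides $z\in\mathcal X_\mu$ with $\omega(z)>\epsilon^{1/\tau}$ and $g(z)\le2C_\tau\epsilon$. By (4), $f\ge\pi_0+\kappa-C\kappa\epsilon$ on $B_{3r}(z)$.

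Assumption 4 gives $\mu(B_r(z))\ge\epsilon^{1/\tau}r^d$. If $\gamma>1$, Lemma 11(a) also gives $\mu(B_r(z))\ge cr^{d_*}$. Hence, for large $N$,
$$m\mu(B_r(z))\ge cn\epsilon^{\theta_2}=c\lambda/(\kappa\epsilon)^2\ge8\lambda.$$
By the Chernoff bound, with probability at least $1-e^{-\lambda}$ the number $k_0$ of points $X_1,\dots,X_m$ in $B_r(z)$ is at least half its mean. In that case $\sqrt{\lambda/k_0}\le C\kappa\epsilon$.

By Hoeffding's inequality, outside an event of probability $2m^2e^{-2\lambda}\le\delta/8$, every $\bar Y_k(X_i)$ is within $\sqrt{\lambda/k}$ of its mean given the features. This implies $\hat M_+\le\pi_0+\kappa$. If $i\le m$ and $X_i\in B_r(z)$, the $k_0$ nearest neighbours of $X_i$ lie in $B_{3r}(z)$. Therefore
$$\hat M_+\ge\pi_0+\kappa-C\kappa\epsilon-2\sqrt{\lambda/k_0}\ge\pi_0+\kappa-C\kappa\epsilon .$$
The same argument with $g=\eta$ gives $|\hat M_--\pi_0|\le C\kappa\epsilon$. The total failure probability is at most $\delta/8+2e^{-\lambda}\le\delta/4$. ∎

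### 4.4 A high-probability bound on the excess risk

**Theorem 4.** *For every $\Gamma$ there is a constant $C$ with the following property. Let $n\ge2$, $\delta\in(0,1)$, $\kappa\in(0,1]$, $\ell\ge\max\{1,\beta-1\}$ and $\mathbb P\in\mathcal P(\Gamma,\kappa)$. With probability at least $1-\delta$,*
$$\mathcal E(\hat\phi)\le C\,p^{2+\alpha}\log^{\iota}(2n)\left(\frac{\log(n/\delta)}{\kappa^2n}\right)^{\zeta}+\delta .$$
*Here $\iota=d+1$ if $\gamma=1<\beta$, $\iota=1$ if $\gamma=\beta/(2\beta+d)$, and $\iota=0$ otherwise.*

Besides the data, the classifier uses only $\ell$ and $\delta$. Since $C$ does not depend on $\ell$, the choice $\ell=\lceil\log\log(8n)\rceil$ adapts to all $\beta>0$ at the price of a power of $\log\log n$. The finitely many $n$ with $\ell<\beta-1$ are absorbed into $C$.

For $\beta\le1$ one may instead take $a(x)=0$ and $p=1$. The proof then uses only the metric, so this case holds on any separable metric space.

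**Corollary 5.**

*(a) Under the hypotheses of Theorem 1, the minimax expected excess risk is $(\kappa^2n)^{-\zeta}$, up to constants and a power of $\log n$.*

*(b) If $\pi_0,\pi_1$ are known, the same holds with exponent $\min\{\gamma,(1+\alpha)/(2+\theta_1)\}$ for all $\kappa\in(0,1]$. This includes clean labels.*

*(c) If instead $\alpha\beta_1>d_*$, then for fixed $\kappa$ the minimax expected excess risk is $O(n^{-A})$ for every $A>0$.*

Theorem 4 and Corollary 5 are proved in Appendix B.

## 5 Related work

**Class-conditional label noise.** Natarajan et al. (2013) treat known noise probabilities. Scott et al. (2013) establish identifiability when they are unknown, and Scott (2015) gives rates when $\eta$ attains its extrema on sets of positive mass. Reeve and Kabán (2019b) recover the clean-label rate under a first-order smoothness condition expressed through $\mu$. The closest work is Reeve and Kabán (2019a). We take from it the model, the extremum estimator and the outline of its analysis, and the idea of hiding a rescaling of $\eta$ behind a light atom. We know of no earlier bound for this model that uses smoothness above one.

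**Smooth classification with unbounded features.** Assumptions 4 and 5 originate with Gadat et al. (2016), whose Remark 2.1 explicitly confines the analysis to Lipschitz functions. For clean labels, Audibert and Tsybakov (2007) allow every $\beta$ on compact supports, and our known-noise exponent at $\gamma=1$ is their mild-density exponent. Samworth (2012) and Cannings et al. (2020) exploit higher smoothness under regularity conditions on a feature density. Viel (2026) analyses local polynomial matching on unbounded supports, also under density conditions.

Zhao and Lai (2021) assume a density and require averages of $\eta$ over $B_r(x)$ to be within $O(r^2)$ of $\eta(x)$. They obtain the clean-label exponent $\min\{\gamma,(1+\alpha)/(2+d/2+\alpha/\gamma)\}$, so the term $n^{-\gamma}$ already appears in their work. Their averaging condition involves $\mu$ as well as $\eta$, and does not follow from Assumption 3.

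**Bias correction and spanners.** Correcting neighbour averages by regression is familiar from matching (Abadie and Imbens, 2011). Aronow and Lopatto (2026) use polynomially corrected differences at two scales for variance estimation. Lemma 12 combines the barycentric spanners of Awerbuch and Kleinberg (2008), peeling as in Agarwal et al. (2008), and a symmetry argument of the kind used for sample compression (Littlestone and Warmuth, 1986). The interval form of Lepski's method follows Goldenshluger and Nemirovski (1997). Inequality (4) is a relative of Glaeser's inequality, and Lemma 10 is an iteration in the style of De Giorgi.

## 6 Conclusion

We have extended the minimax theorem for unknown class-conditional label noise to all orders of smoothness and all tail exponents, and shown that one classifier attains the rates. Smoothness beyond order two helps in estimating the regression function but, in the worst case, not in locating the threshold. Our bounds leave logarithmic gaps. The least favourable distributions we use are discrete, as are those of Reeve and Kabán, and further regularity of $\mu$ may permit faster rates.

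## Appendix A. Proof of the lower bound

Assume the conditions on $\Gamma$ in Theorem 1. Put $n_*=\max\{\kappa^2n,n_0\}$ for a large constant $n_0$. Since $\kappa^2n\ge1$, we have $n_*\asymp\kappa^2n$. Theorem 1 therefore follows from Propositions 7 and 8. In Section A.1, constants (including $n_0$) may also depend on $\bar\kappa$.

We use the following form of Assouad's argument.

**Lemma 6.** *Let $\mathbb P^\sigma$, $\sigma\in\{-1,1\}^M$, share a marginal $\mu$ with atoms $x_1,\dots,x_M$ of mass $v$ each. Suppose that $\sigma_j(\eta^\sigma(x_j)-1/2)\ge\Delta$ for all $\sigma$ and $j$. Suppose also that the laws of the noisy samples have Kullback–Leibler divergence at most $K$ whenever their indices differ in one coordinate. Then every classifier satisfies $\max_\sigma\mathbb E^\sigma\mathcal E(\hat\phi)\ge Mv\Delta e^{-K}/2$.*

*Proof.* An error at $x_j$ costs at least $2v\Delta$. For two laws with divergence at most $K$, the two error probabilities of any test sum to at least $e^{-K}/2$ (Tsybakov, 2009, Lemma 2.6). Pair the indices which differ only in coordinate $j$, average over $\sigma$, and sum over $j$. ∎

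We bound divergences using $\mathrm{KL}(\mathrm{Ber}(s),\mathrm{Ber}(t))\le(s-t)^2/(t(1-t))$.

All marginals below have finite support, and we set $\omega=1/3$ off the support. Three observations shorten the checks.

- Since $C_\alpha\ge4^\alpha$, atoms with $|\eta-1/2|\ge1/4$ can be ignored in Assumption 2.
- Assumption 4 holds at any atom $x$ of mass at least $\omega(x)$.
- Since $t_\gamma\le1/3$, atoms with $\omega=1/3$ can be ignored in Assumption 5.

Fix a smooth $\chi:\mathbb R^D\to[0,1]$, supported in $B_{1/2}(0)$ and equal to one on $\{|x|\le1/4\}$. Choose $R\ge4$ so that $\chi_R=\chi(\cdot/R)$ has $[\chi_R]_\beta\le1/4$. With $e_1$ the first coordinate vector, define
$$\varphi(x)=\langle x,e_1\rangle\chi(x),\qquad g_0(x)=|x|^{\beta_2}\chi_R(x),\qquad g_1(x)=\begin{cases}|x|^\beta\chi_R(x)&\beta\le1,\\ \langle x,e_1\rangle\chi_R(x)&\beta>1.\end{cases}$$
Each has finite seminorm $[\cdot]_\beta$. In particular, $g_0$ is infinitely differentiable when $\beta\ge2$. Fix $c_1>0$, depending only on $D$ and $\beta$, such that $c_1R^2\le1/4$ and $c_1[g]_\beta\le1/4$ for $g\in\{\chi,\varphi,g_0,g_1\}$.

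We have $[H^\beta g(\cdot/H)]_\beta\le[g]_\beta$ for $H\le1$. Also, a sum of functions supported in disjoint balls has seminorm at most twice the largest individual seminorm. These facts and the choice of $c_1$ show that every regression function below takes values in $[0,1]$ and has $[\eta]_\beta\le1$.

### A.1 A lower bound for unknown noise

**Proposition 7.** *For $\kappa\le\bar\kappa$, the minimax expected excess risk over $\mathcal P(\Gamma,\kappa)$ is at least $c\,n_*^{-(1+\alpha)/(2+\theta_2)}$.*

*Proof.* Put $\epsilon=n_*^{-1/(2+\theta_2)}$ and $r=(\epsilon/c_1)^{1/\beta_2}$. Let
$$w=\epsilon^{1/\tau}\ \text{ if }\gamma\le1,\qquad w=\max\{\epsilon^{1/\tau},r^{d/(\gamma-1)}\}\ \text{ if }\gamma>1.$$
For large $n_0$ we have $\epsilon<c_1$, $\epsilon\le1-\sqrt{\bar\kappa}$ and $w\le1/6$. In both cases,
$$wr^d\le w^\gamma,\qquad wr^d\asymp\epsilon^{\theta_2}.\tag{5}$$

*Regression functions.* Take $z_0,z_1,z_2$ at mutual distances above $2R$, and put $z_1'=z_1+re_1$. Define
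$$h(x)=\frac{\chi_R(x-z_2)}{2-\epsilon}+c_1g_1(x-z_2),$$
$$\eta^+(x)=\chi_R(x-z_1)+h(x),\qquad\eta^-(x)=\chi_R(x-z_1)-c_1g_0(x-z_1)+(1-\epsilon)h(x).$$
Then
$$\eta^\pm(z_0)=0,\qquad\eta^\pm(z_1)=\eta^+(z_1')=1,\qquad\eta^-(z_1')=1-\epsilon,\qquad\eta^\pm(z_2)=\frac12\pm\frac{\epsilon}{2(2-\epsilon)}.$$

*The marginal near $z_2$.* If $\gamma\le1$ or $\alpha=0$, use a single atom with $\mu(\{z_2\})=\omega(z_2)=\epsilon^\alpha/6$. As $|\eta^\pm(z_2)-1/2|\ge\epsilon/4$, this is compatible with Assumption 2.

Otherwise put $A=\alpha\beta_1\in(0,d_*]$, and let $J$ be the largest integer with $c_12^{-J\beta_1}\ge\epsilon$. Use atoms $y_j=z_2+2^{-j}e_1$ for $0\le j<J$, and $y_J=z_2$. With $c_2=(1-2^{-A})/6$, set
$$\mu(\{y_j\})=c_22^{-jA},\qquad\omega(y_j)=c_22^{-d}2^{-j(A-d)_+}.$$
The atoms $y_j,\dots,y_J$ have total mass at most $2^{-jA}/6$. We check three properties.

- We have $|\eta^\pm(y_j)-1/2|\ge c_12^{-j\beta_1}/8$ for every $j$. This gives Assumption 2 for large $C_\alpha$.
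- For $\rho\in(0,1)$, let $i_\rho$ be the least integer with $2^{-i_\rho}<\rho$. The ball $B_\rho(y_j)$ contains $y_{j\wedge i_\rho}$, so its mass is at least $c_2\max\{2^{-j},\rho/2\}^A\ge\omega(y_j)\rho^d$.
- The inequality $A\le d_*$ gives $\gamma(A-d)_+\le A$, so $2^{-jA}\le(2^d\omega(y_j)/c_2)^\gamma$. These atoms therefore contribute at most $(2^du/c_2)^\gamma$ to $\mu(\omega<u)$.

In every case the mass near $z_2$ is at most $1/6$, and $\mu(\{z_2\})\asymp\epsilon^\alpha$.

*The rest of the marginal.* Give $z_1$ mass $wr^d$, give $z_1'$ mass $1/3$, and give $z_0$ the remaining mass, which is at least $1/3$. Set $\omega(z_1)=w$ and $\omega(z_1')=\omega(z_0)=1/3$.

Assumption 4 holds at $z_1$: its own mass suffices for radii up to $r$, and larger balls contain $z_1'$. By (5), $z_1$ contributes at most $u^\gamma$ to $\mu(\omega<u)$. So Assumption 5 holds with $C_\gamma\ge2$ when $\gamma\le1$, and with large $C_\gamma$ otherwise. In Assumption 6, use $z_0$ for $\eta$. For $1-\eta$, use $z_1$ when $u<w$. When $u\ge w$, use $z_1'$ and the inequality $\epsilon\le w^\tau\le u^\tau$.

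*The noise.* Put $\kappa'=\kappa/\sqrt{\bar\kappa}$ and use $\pi_0=(1-\kappa')/2$ under both laws. Choose $\pi_1^\pm$ so that
$$f^-=\pi_0+\kappa'\eta^-,\qquad f^+=\pi_0+(1-\epsilon)\kappa'\eta^+.$$
Both slopes are at least $\kappa$, so both laws belong to $\mathcal P(\Gamma,\kappa)$. The functions $f^\pm$ stay at least $(1-\sqrt{\bar\kappa})/2$ away from $0$ and $1$. They agree at every atom except $z_1$, where they differ by $\kappa'\epsilon$. By (5), the divergence between the sample laws is at most
$$Cn\kappa^2\epsilon^2wr^d\le Cn_*\epsilon^{2+\theta_2}=C.$$
Lemma 6 with $M=1$, $x_1=z_2$ and $\Delta=\epsilon/4$ gives the lower bound $c\epsilon^{1+\alpha}$. ∎

### A.2 A lower bound for known noise

**Proposition 8.** *Let $\kappa\in(0,1]$. Over the members of $\mathcal P(\Gamma,\kappa)$ with $\pi_0=\pi_1=(1-\kappa)/2$, the minimax expected excess risk is at least $c\,n_*^{-\min\{\gamma,(1+\alpha)/(2+\theta_1)\}}$.*

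**Lemma 9.** *Let $d\le D$ and $H\in(0,1]$. There is a set $G\subset\mathbb R^D$ with pairwise distances at least $H$ and $|G|\asymp H^{-d}$, whose uniform distribution $\nu$ satisfies $\nu(B_r(y))\ge r^d$ for all $y\in G$ and $r\in(0,1)$.*

*Proof.* Take $G=H\{1,\dots,J\}^D$ with $J=1\vee\lfloor(\sqrt DH)^{-d/D}\rfloor$. Put $t=r/(\sqrt DH)$. The ball contains at least $(J\wedge\lceil t\rceil)^D$ points of $G$. If $\lceil t\rceil\ge J$, its mass is one. Otherwise $J\ge2$, and its mass is at least $\lceil t\rceil^D/J^D\ge t^d(\sqrt DH)^d=r^d$. ∎

*Proof of Proposition 8.* Each construction below assigns total mass at most $1/3$. Divide the rest equally between points $z_0,z_1$, placed far from each other and from all other atoms, with $\omega(z_0)=\omega(z_1)=1/3$. We perturb
$$\eta_\circ(x)=\tfrac12\big(1+\chi_R(x-z_1)-\chi_R(x-z_0)\big)$$
away from these points, so Assumption 6 holds.

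There will be $M$ atoms $x_j$ of mass $v$ with $\eta^\sigma(x_j)=1/2+\sigma_j\Delta$, where $\Delta\le1/4$. The values at the other atoms will not depend on $\sigma$. Thus Lemma 6 applies with $K=Cn_*v\Delta^2$.

*Case $\gamma\le1$.* Let $H\in(0,1]$, $\Delta=c_1H^\beta$ and $0<w\le(\Delta^\alpha/3)^{1/\gamma}$. Let the $x_j$ be the points of $\lfloor w^{\gamma-1}\rfloor$ widely separated translates of $G$. Give each point mass $v=w/|G|$, set $\omega(x_j)=w$, and put
$$\eta^\sigma(x)=\eta_\circ(x)+\Delta\sum_j\sigma_j\chi\big((x-x_j)/H\big).$$
Lemma 9 gives Assumption 4. The inequalities $w^\gamma/2\le Mv\le w^\gamma\le\Delta^\alpha/3$ give Assumptions 2 and 5. The risk is therefore at least $c\Delta w^\gamma$ whenever $n_*wH^{d+2\beta}\le C$.

The choice $H^\beta=n_*^{-1/(2+\theta_1)}$, $w=(\Delta^\alpha/3)^{1/\gamma}$ gives $c\,n_*^{-(1+\alpha)/(2+\theta_1)}$. The choice $H=1$, $w=1/n_*$ gives $c\,n_*^{-\gamma}$.

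*Case $\gamma>1$.* Put $b=\alpha/d_*$ if $\beta>1$, and $b=0$ otherwise, so that $b\in[0,1]$. Define
$$\epsilon=n_*^{-1/(2+\theta_1)},\qquad H=\epsilon^{(1-b)/\beta},\qquad s=\epsilon^bH/4,\qquad v=\tfrac16\epsilon^{\alpha/\gamma}(4s)^d=\tfrac16\epsilon^{\theta_1}.$$
The last equality follows from the definition of $\gamma_*$. By (3),
$$1\le\epsilon^{\alpha-\theta_1}=\epsilon^{d(\alpha/d_*-b)}H^{-d}\le H^{-d}.$$
Hence $M=\min\{|G|,\lfloor\epsilon^{\alpha-\theta_1}\rfloor\}$ satisfies $c\epsilon^\alpha\le Mv\le\epsilon^\alpha/6$.

Spread mass $1/6$ uniformly over $G$, with $\omega=1/6$ there. Pick distinct $y_1,\dots,y_M\in G$. Give each $x_j=y_j+se_1$ mass $v$, and set $\omega(x_j)=w:=2^{-d}\epsilon^{\alpha/\gamma}/6$. Put
$$\eta^\sigma(x)=\eta_\circ(x)+c_1H^\beta\sum_j\sigma_j\varphi\big((x-y_j)/H\big).$$
Then $\eta^\sigma=1/2$ on $G$, and $\Delta=c_1sH^{\beta-1}=c_1\epsilon/4$. Since $Mv\le\epsilon^\alpha$, Assumption 2 holds for $C_\alpha\ge(4/c_1)^\alpha$, and Assumption 5 holds for $C_\gamma\ge(6\cdot2^d)^\gamma$.

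Assumption 4 holds on $G$ by Lemma 9. At $x_j$, it holds for $r\le4s$ because $v\ge wr^d$. For $r>4s$, the ball $B_r(x_j)$ contains $B_{r/2}(y_j)$, whose mass is at least $(r/2)^d/6\ge wr^d$.

Finally $n_*v\Delta^2\le1$, so Lemma 6 gives the lower bound $c\epsilon^{1+\alpha}$. This suffices, because $(1+\alpha)/(2+\theta_1)<1<\gamma$ by (3). ∎

## Appendix B. Proof of the upper bound

**Proof of Theorem 4.** Since $\mathcal E\le1$, we may assume that $N$ exceeds the constant in Theorem 3. Put
$$\epsilon_0=N^{-1/(2+\max\{\theta_1,\theta_2\})},\qquad\epsilon_j=2^j\epsilon_0.$$
Let $\mathcal G_j=\{x\notin\mathcal B:|\hat f(x)-f(x)|>18p\kappa\epsilon_j\}$ and $W=\sum_{j\ge0:\,\epsilon_j\le1}\epsilon_j\mu(\mathcal G_j)$. By Theorem 2, Theorem 3 and Markov's inequality, each of the following fails with probability at most $\delta/4$:
$$\mu(\mathcal B)\le\delta,\qquad|\hat T-T|\le C_0\kappa\epsilon_0,\qquad W\le e\|W\|_{L^\lambda}.$$
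Here $C_0$ depends only on $\Gamma$. Work on the event that all three hold, and let $K=18+C_0$.

If $\hat\phi(x)\ne\phi^*(x)$, then
$$\kappa|\eta(x)-1/2|=|f(x)-T|\le|\hat f(x)-f(x)|+|\hat T-T|.$$
So a misclassified $x\notin\mathcal B$ with $Kp\epsilon_j<|\eta(x)-1/2|\le2Kp\epsilon_j$ belongs to $\mathcal G_j$, and necessarily $\epsilon_j\le1$. Applying (2) to the points with $|\eta-1/2|\le Kp\epsilon_0$ gives
$$\mathcal E(\hat\phi)\le\delta+C(p\epsilon_0)^{1+\alpha}+4KpW.\tag{6}$$
By Theorem 2 and Minkowski's inequality,
$$\|W\|_{L^\lambda}\le Cp\Lambda\,S,\qquad S=N^{-\gamma_*}\sum_{j:\,\epsilon_j\le1}\epsilon_j^{\,t},\qquad t=1-\gamma_*(2+d/\beta).$$

If $t<0$, the sum is at most $C\epsilon_0^t\le CN^{-t/(2+\theta_1)}$. Since $\gamma_*(2+\theta_1)+t=1+\alpha$, we obtain $S\le CN^{-(1+\alpha)/(2+\theta_1)}$.

If $t\ge0$, then $\gamma_*<1$ and hence $\gamma_*=\gamma$. For $t>0$ we obtain $S\le CN^{-\gamma}$. For $t=0$, which means $\gamma=\beta/(2\beta+d)$, we obtain $S\le CN^{-\gamma}\log(2n)$.

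Substitute these bounds into (6) and use $\lambda\le C\log(n/\delta)$. ∎

**Proof of Corollary 5.** For (a), take $\ell=\lceil\beta\rceil$ and $\delta=1/n$ in Theorem 4. The additive contribution $2/n$ to the expectation is absorbed because $\zeta<1$. Theorem 1 gives the lower bound.

For (b), use $\hat T=T$ and $\epsilon_0=N^{-1/(2+\theta_1)}$ in the proof above. Proposition 8 gives the lower bound.

For (c), let $x\in\mathcal X_\mu$ have $\xi=|\eta(x)-1/2|>0$. On a ball of radius $c\xi^{1/\beta_1}$ about $x$ we have $0<|\eta-1/2|\le2\xi$. Lemma 11(a) and (2) give $c\xi^{d_*/\beta_1}\le C\xi^\alpha$, so $\xi\ge c$. Thus Assumption 2 holds with every exponent. By Lemma 11(a), Assumption 4 holds with dimension $d_*$ and a constant function $\omega$. For this $\omega$ and small enough thresholds, Assumptions 5 and 6 hold with every exponent.

Now apply Theorem 4 with smoothness $\beta_1$, dimension $d_*$, and the other three exponents equal to a common value $L$. The resulting $\zeta$ tends to infinity with $L$. Taking $\delta=n^{-A}$ and $L$ large proves the claim. ∎

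## Appendix C. Proof of the regression bound

We first derive covering bounds from Assumptions 4 and 5. We then show that admissible vectors are usually available, and combine these facts to control the bias.

**Lemma 10.** *Let $z\in\mathcal X_\mu$, $h\in(0,1)$, $g>0$ and $F(\rho)=\mu(B_\rho(z))$. Suppose that $\mu(B_h(z)\cap\{\omega\le u\})\le Ju^g$ for all $u\ge\omega(z)$. Then, with $c=c(d,g)$,*
$$J\ge\begin{cases}c\,h^{dg}F(h/2)^{1-g}&g<1,\\ c\,h^d\log^{-d}\big(e/F(h/2)\big)&g=1,\\ c\,h^{dg}F(h)^{1-g}&g>1.\end{cases}$$

*Proof.* Let $h/2\le\rho<\rho'\le h$. By Assumption 4, every support point of $B_\rho(z)$, including $z$, has $\omega\le F(\rho')/(\rho'-\rho)^d$. Hence
$$F(\rho)\le J\big(F(\rho')/(\rho'-\rho)^d\big)^g.\tag{7}$$
Put $A=\log(Jh^{-dg})$. For radii $\rho_j\in[h/2,h]$, the sequence $x_j=\log F(\rho_j)$ is bounded, since $F(h/2)>0$.

If $g<1$, take $\rho_j=(1-2^{-j-1})h$. Then (7) gives $x_j\le A+gx_{j+1}+dg(j+2)$. Multiplying by $g^j$ and summing over $j\ge0$ yields $x_0\le A/(1-g)+C$.

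If $g>1$, take $\rho_j=(1+2^{-j})h/2$. Then $x_{j+1}\le A+gx_j+dg(j+2)$. Multiplying by $g^{-j-1}$ and summing yields $-x_0\le A/(g-1)+C$.

If $g=1$, divide $[h/2,h]$ into $L=\lceil\log(e/F(h/2))\rceil$ equal steps. Iterating (7) gives $F(h/2)\le(J(2L/h)^d)^L$, so $J(2L/h)^d\ge1/e$.

Each conclusion rearranges to the stated bound. ∎

**Lemma 11.** *(a) If $\gamma>1$, then $\mu(B_h(z))\ge ch^{d_*}$ for all $z\in\mathcal X_\mu$ and $h\in(0,1)$.*

*(b) For $w,H\in(0,1)$, the set $\mathcal X_\mu\cap\{\omega\ge w\}$ can be covered by at most $CH^{-d}V$ balls of diameter $H$, where*
$$V=\begin{cases}w^{\gamma-1}&\gamma<1,\\ \log^{d+1}\big(e/(wH^d)\big)&\gamma=1,\\ 1&\gamma>1.\end{cases}$$

*Proof.* For (a), apply Lemma 10 with $g=\gamma$ and $J=C$, as (2) permits.

For (b), put $h=H/4$ and $g=(1+\gamma)/2$. Let $z_1,\dots,z_M$ be points of the set at pairwise distances at least $2h$. It suffices to show that $M\le CH^{-d}V$, since a maximal such family gives the cover.

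The balls $B_i=B_h(z_i)$ are disjoint. Lemma 10 applies to each with $J_i=\int_{B_i}(\omega\vee w)^{-g}d\mu$. By (2),
$$\sum_iJ_i\le1+C\int_w^1u^{\gamma-g-1}du\le\begin{cases}Cw^{\gamma-g}&\gamma<1,\\ C\log(e/w)&\gamma=1,\\ C&\gamma>1.\end{cases}$$
We also have $\mu(B_{h/2}(z_i))\ge w(h/2)^d$. For $\gamma<1$, Lemma 10 therefore gives $J_i\ge ch^dw^{1-g}$. For $\gamma=1$, it gives $J_i\ge ch^d\log^{-d}(e/(wH^d))$. For $\gamma>1$, it gives
$$ch^d\le J_i^{1/g}\mu(B_i)^{1-1/g}\le J_i+\mu(B_i).$$
Summing over $i$ proves the claim in each case. ∎

The next lemma holds for an arbitrary probability measure $\mu$.

**Lemma 12.** *Let $\psi:\mathbb R^D\to\mathbb R^p$ and $S\subset\mathbb R^D$ be Borel, let $k,q\ge1$ be integers, and let $U_1,\dots,U_m$ be independent with law $\mu$. Let $S'$ be the set of $x\in S$ for which there is no representation*
$$\psi(x)=\sum_{j:\,U_j\in S}a_j\psi(U_j),\qquad\|a\|_\infty\le1/k,\quad\|a\|_1\le p.$$
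*Then $\|\mu(S')\|_{L^q}\le(k+q)p/m$.*

*Proof.* Replace $\psi$ by $\psi\mathbf 1_S$. The restrictions to $S$ can then be dropped.

Consider any list $v_1,\dots,v_{m+q}\in\mathbb R^p$. Select from it a basis of its span which maximises the absolute determinant within that span. By Cramer's rule, every vector in the list is a combination of this basis with coefficients in $[-1,1]$. Remove the selected indices and repeat on the remaining list, $k+q$ times in all. When the remaining span is $\{0\}$, select the empty basis. This produces $k+q$ disjoint groups of at most $p$ indices each. Call their union the *core*.

Let $Q$ be a set of $q$ indices, and suppose that some $i\in Q$ lies outside the core. Then $v_i$ is a combination of each group with coefficients in $[-1,1]$, and at least $k$ groups avoid $Q$. Averaging $k$ such combinations represents $v_i$ by vectors indexed outside $Q$, with $\|a\|_\infty\le1/k$ and $\|a\|_1\le p$.

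Now take $v_i=\psi(U_i)$, using $q$ further independent points. The moment $\mathbb E\mu(S')^q$ is the probability that none of the last $q$ vectors can be represented by the first $m$. By exchangeability, we may replace the last $q$ indices by an independent, uniformly random $q$-subset $Q$. The event then forces $Q$ to lie inside the core. Given the list, this has probability at most $((k+q)p/(m+q))^q$. ∎

**Lemma 13.** *For $1\le q\le k\le m$ and $s\in(0,1)$,*
$$\|\mu(r_k>s)\|_{L^q}\le C\big(k/(ms^d)\big)^\gamma.$$

*Proof.* Put $w=k/(ms^d)$. If $x\in\mathcal X_\mu$ and $\omega(x)\ge2w$, the expected number of $X_1,\dots,X_m$ in $B_s(x)$ is at least $k\omega(x)/w\ge2k$. The Chernoff bound gives $\mathbb P[r_k(x)>s]\le e^{-k\omega(x)/(8w)}$. By Minkowski's integral inequality and $q\le k$,
$$\|\mu(r_k>s)\|_{L^q}\le\mu(\omega<2w)+\int e^{-\omega/(8w)}d\mu.$$
The integral equals $\int_0^\infty e^{-y}\mu(\omega\le8wy)\,dy$. By (2), both terms are at most $Cw^\gamma$. ∎

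Given all the features, $\hat f_k(x)$ has mean $f(x)+\kappa b_k(x)$, where
$$b_k(x)=\sum_ja_j(x)\Delta_k\eta(X_j)-\Delta_k\eta(x).$$

**Lemma 14.** *Let $\ell\ge\beta-1$. There is $C_1=C_1(\Gamma)\ge2$ such that, pointwise,*
$$|b_k|\le\begin{cases}C_1p\,r_k^\beta&\beta\le1,\\ C_1p\,r_k\min\{1,H_k\vee r_k\}^{\beta-1}&\beta>1.\end{cases}$$

*Proof.* Assumption 3 gives $|\Delta_k\eta|\le Cr_k^{\beta_1}$. The vector $a(x)$ always satisfies conditions 2 and 3 of admissibility, so $|b_k|\le Cp\,r_k^{\beta_1}$.

Now suppose that $\beta>1$ and $H_k(x)<\infty$. Let $P$ be the Taylor polynomial of $\eta$ at $x$ of degree $\underline\beta\le\ell$. The operator $\Delta_k$ annihilates constants, so condition 1 allows us to replace $\eta$ by $\eta-P$ in $b_k(x)$.

All points involved in $b_k(x)$ lie within distance $\rho=H_k(x)+2r_k(x)$ of $x$. On that closed ball, Taylor's theorem gives $|\nabla(\eta-P)|\le C\rho^{\beta-1}$. Each occurrence of $\Delta_k(\eta-P)$ is therefore at most $Cr_k(x)\rho^{\beta-1}$ in absolute value. The absolute values of the coefficients sum to at most $1+p$. Taking the smaller of the two bounds completes the proof. ∎

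**Proposition 15.** *Let $\ell\ge\beta-1$. For integers $1\le q\le k\le m$ and $\epsilon\in(0,1]$,*
$$\|\mu(|b_k|>p\epsilon)\|_{L^q}\le Cp\left(\frac{\Lambda k}{m\epsilon^{d/\beta}}\right)^{\gamma_*}.$$

*Proof.* Put $t=k/m$, $\epsilon'=\epsilon/C_1$ and $u=(\Lambda t/\epsilon'^{\,d/\beta})^{\gamma_*}$. We must bound the norm by $Cpu$, and may assume that $u<1$. For $\beta\le1$, this follows from Lemma 14 and Lemma 13 with $s=\epsilon'^{\,1/\beta}$.

Let $\beta>1$, and define
$$w=u^{1/\gamma},\qquad s=(t/w)^{1/d},\qquad H=\big(\Lambda t/u^{1/(\gamma\wedge1)}\big)^{1/d}.$$
Then $s\le H$. The identity $\beta/\gamma_*=1/\gamma+(\beta-1)/(\gamma\wedge1)$ gives $sH^{\beta-1}\le\epsilon'$, and in particular $s<1$. By (2) and Lemma 13,
$$\mu(\omega<w)+\|\mu(r_k>s)\|_{L^q}\le Cu.\tag{8}$$
Points with $r_k=0$ have $b_k=0$. Divide $\{0<r_k\le s\}$ into levels, each with an associated reach:
$$S_i=\{2^{-i-1}s<r_k\le2^{-i}s\},\qquad h_i=2^{i/(\beta-1)}H,\qquad i\ge0.$$
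Suppose that $x\in S_i$, and that $h_i\ge1$ or $H_k(x)\le h_i$. Since $r_k(x)\le h_i$, Lemma 14 gives
$$|b_k(x)|\le C_1p\,2^{-i}s\,h_i^{\beta-1}\le p\epsilon.$$
It remains to bound the masses of the sets
$$A_i=S_i\cap\mathcal X_\mu\cap\{\omega\ge w\}\cap\{H_k>h_i\}$$
for those $i$ with $h_i<1$.

Cover $\mathcal X_\mu\cap\{\omega\ge w\}$ by deterministic balls of diameter $h_i$. By Lemma 11(b), at most $C\Lambda w^{(\gamma-1)\wedge0}h_i^{-d}$ are needed. For $\gamma=1$, this uses $wh_i^d\ge\Lambda t\ge1/n$.

Fix one ball $B$ and condition on $X_1,\dots,X_m$. This fixes $S=B\cap S_i$ and $\psi=\Delta_k\Phi$. Apply Lemma 12 to the second half of the sample. Any $x,y\in S$ satisfy $|x-y|\le h_i$ and $r_k(y)\le2r_k(x)$. A representation of $\psi(x)$ as in that lemma is therefore admissible, with reach at most $h_i$. Hence $A_i\cap B\subset S'$, and
$$\|\mu(A_i\cap B)\|_{L^q}\le(k+q)p/m\le2pt.$$
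The numbers $h_i^{-d}$ decrease geometrically. Summing over balls and levels gives
$$\Big\|\sum_i\mu(A_i)\Big\|_{L^q}\le Cpt\Lambda\,w^{(\gamma-1)\wedge0}H^{-d}=Cp\,w^{(\gamma-1)\wedge0}u^{1/(\gamma\wedge1)}=Cpu.$$
Together with (8), this proves the proposition. ∎

**Proof of Theorem 2.** Given the features, $\hat f_k(x)$ is a linear combination of independent labels. The weights on the first half have Euclidean norm at most $(1+p)/\sqrt k$, by the triangle inequality. Those on the second half have squared norm at most $\|a\|_\infty\|a\|_1\le p/k$. The total squared norm is thus at most $5p^2/k$. Define
$$\mathcal B=\big\{x:|\hat f_k(x)-f(x)-\kappa b_k(x)|>\sigma_k\text{ for some }k\in\mathcal K\big\}.$$
Hoeffding's inequality, a union bound and Fubini's theorem give $\mathbb E\mu(\mathcal B)\le2ne^{-3\lambda}\le\delta^2/4$.

Fix $\epsilon\in(0,1]$. Let $k$ be the least number of the form $2^j\lambda$, $j\ge0$, with $k\ge\lambda/(\kappa\epsilon)^2$. Then
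$$p\kappa\epsilon\le\sigma_k\le3p\kappa\epsilon,\qquad k/m\le6/(N\epsilon^2).$$
If $k>m$, then $N\epsilon^2<6$ and the claimed bound is trivial. So assume that $k\in\mathcal K$.

Suppose that $x\notin\mathcal B$ and that $|b_{k'}(x)|\le p\epsilon$ for all $k'\in\mathcal K$ with $k'\le k$. Each of the corresponding intervals contains $f(x)$, so $\hat k(x)\ge k$. The intervals at $k$ and $\hat k(x)$ intersect, and therefore
$$|\hat f(x)-f(x)|\le|\hat f(x)-\hat f_k(x)|+|\hat f_k(x)-f(x)|\le4\sigma_k+2\sigma_k\le18p\kappa\epsilon.$$
The set in the theorem is thus contained in the union of the sets $\{|b_{k'}|>p\epsilon\}$ over these $k'$. Apply Proposition 15 to each with $q=\lambda$ and sum the geometric series. The $L^\lambda$ norm of the mass of the union is at most
$$Cp\left(\frac{\Lambda k}{m\epsilon^{d/\beta}}\right)^{\gamma_*}\le Cp\Lambda\big(N\epsilon^{2+d/\beta}\big)^{-\gamma_*},$$
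where we used that $\gamma_*=1$ whenever $\Lambda\ne1$. ∎
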